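\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\begin{flushleft}
{\LARGE\bfseries Limits of Quantum Local Algorithms\\ for Large Cuts\par}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract.}
We ask how large a cut a \emph{quantum distributed algorithm} can find in $d$-regular graphs of high girth when $d$ is large. Messages and local computation are unbounded, and the nodes start without shared entanglement. In random regular graphs a maximum cut contains a fraction $1/2+(P_*+o(1))/\sqrt d$ of the edges, where $P_*\approx0.763$, and local algorithms are known to approach this constant as the number of rounds grows.

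We show that \emph{no fixed number of rounds reaches it}: with $t$ quantum rounds, the constant is at most $P_*-(2t)^{-O(t)}$. This answers a question of Barak and Marwaha (2021). The proof shows that nearly maximum cuts of random regular graphs of large degree have long-range dependencies.

For one round we find the \emph{exact constant}. On $d$-regular triangle-free graphs, every one-round quantum algorithm with $q$ possible outputs can be replaced by a classical one, changing the output distribution on an edge by at most $2q^{3/2}/d$. We deduce that the one-bit threshold rule of Hirvonen, Rybicki, Schmid, and Suomela, whose best constant is about $0.3365$, is optimal up to $O(1/d)$ among all one-round algorithms, classical or quantum.

\section{Introduction}

We prove upper bounds on the size of the cuts that can be found in a constant number of communication rounds. The bounds hold for \emph{all} such algorithms, including those that exchange quantum messages of any size.

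\subsection{Cuts in Regular Graphs}

A \emph{cut} of a graph $G=(V,E)$ is a vector $\sigma\in\{-1,+1\}^V$. Its \emph{weight} $w(\sigma)$ is the fraction of edges whose endpoints get different signs, and $\opt(G)$ is the largest weight of a cut. Throughout, $G$ is $d$-regular.

If the girth of $G$ is at least $2t+2$, a $t$-round algorithm sees the same tree around every edge. The expected weight of its output then does not depend on $G$. The interesting values have the form $1/2+C/\sqrt d$, and the task is to find the best possible $C$ for large $d$.

One limit applies to every algorithm. Dembo, Montanari, and Sen~\cite{dms} proved that a random $d$-regular graph on $n\to\infty$ nodes satisfies, with probability $1-o(1)$,
\begin{equation}\label{eq:dms}
  \opt(G)=\frac12+\frac{P_*+o_d(1)}{\sqrt d}.
\end{equation}
Here $P_*\approx0.763$ is the Parisi constant, and $o_d(1)$ tends to $0$ as $d\to\infty$.

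\subsection{Classical Algorithms}

Shearer~\cite{shearer} obtained $C\approx0.177$ with one round on triangle-free graphs. Hirvonen, Rybicki, Schmid, and Suomela~\cite{hrss} used a computer search to find the \emph{threshold algorithm}: every node draws a random sign, and reverses it if at least $\tau$ of its neighbours drew the same sign. They proved $C=0.28125$ for all $d\ge2$. For large $d$, the best threshold gives
\begin{equation}\label{eq:c1}
  C_1=2\varphi(h)\bigl(2\Phi(h)-1\bigr)\approx0.3365.
\end{equation}
Here $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $h\approx0.877$ is the positive solution of $2\varphi(h)=h(2\Phi(h)-1)$. Their search covered algorithms with one random bit per node.

At the other extreme, El Alaoui, Montanari, and Sellke~\cite{ams} gave $t$-round algorithms whose constants tend to $P_*$ as $t\to\infty$. They assumed that the Sherrington--Kirkpatrick model has no overlap gap. A proof of this appears in a recent preprint of Chen~\cite{chen}, which builds on work of Lopatto~\cite{lopatto}.

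\subsection{Quantum Algorithms}

The threshold algorithm has become a benchmark for the quantum approximate optimisation algorithm (QAOA)~\cite{fgg}. Hastings~\cite{hastings} and Marwaha~\cite{marwaha} compared the two approaches at depths one and two, and the comparison continues at larger depths~\cite{basso,apte,morone}. In distributed computing, Flin et al.~\cite{flin} asked whether one quantum round gives larger cuts in cycles. Flin, Li, and Suomela~\cite{fls} showed that one quantum round has surprising power for colouring.

Less is known about what quantum algorithms \emph{cannot} do. Barak and Marwaha~\cite{bm} proved that $C\le1/\sqrt2\approx0.707$ for every algorithm of locality one, on graphs of girth at least six. They asked for an extension to larger locality: must the constant always stay below $P_*$?

The two standard methods do not answer this. Arguments based on an overlap gap~\cite{clss} need a gap to work with. Arguments that use only pairwise correlations cannot go below $\cos(\pi/(t+2))$, the value of an explicit vector solution~\cite{tpm}, and this exceeds $P_*$ once $t\ge3$.

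\subsection{Our Results}

We answer the question for every $t$. There is an absolute constant $K$ such that, on graphs of girth at least $2t+2$, the expected weight of a cut found in $t$ quantum rounds is at most
\begin{equation}\label{eq:gap}
  \frac12+\frac{P_*-(2t)^{-2Kt}+o_d(1)}{\sqrt d}
\end{equation}
(Corollary~\ref{cor:gap}). The same holds for the QAOA of depth $t$. The algorithm may depend on $d$ in any way, and no stability or smoothness is assumed.

The reason is a property of the cuts themselves. Take \emph{any} nearly maximum cut of a random regular graph of large degree and girth. Given $2t+1$ real numbers that depend on the cut, the signs of most nodes can be computed from the signs at distance exactly $2t+1$ (Theorem~\ref{thm:recover}). In the output of a $t$-round algorithm, the sign of a node is independent of those signs.

For $t=1$ we determine the constant. On triangle-free graphs, the best expected weight of a cut found in one round, classical or quantum, is
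\begin{equation}\label{eq:one}
  \frac12+\frac{C_1}{\sqrt d}+O\Bigl(\frac1d\Bigr)
\end{equation}
(Theorem~\ref{thm:one}). Thus the rule found by the computer search in~\cite{hrss} remains asymptotically optimal if we allow unlimited randomness and quantum messages. This follows from a simulation theorem that is not specific to cuts (Theorem~\ref{thm:sim}).

The one-round results concern algorithms that send messages and have no prior entanglement. This is narrower than locality one in the sense of~\cite{bm}, which also allows joint gates on the edges, as in the QAOA of depth one.

Section~\ref{sec:one} proves \eqref{eq:one}, and Section~\ref{sec:many} proves \eqref{eq:gap}. Section~\ref{sec:concl} discusses extensions and what remains open.

\section{One Round}\label{sec:one}

We first describe the idea informally, and then give the model and the proofs.

\subsection{Conditioning in Prior Work}

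The memory of a node cannot be strongly entangled with each of its $d$ messages. Brand\~ao and Harrow~\cite{bh} make statements of this kind precise by measuring some subsystems and conditioning on the outcomes, as in the correlation rounding of Raghavendra and Tan~\cite{rt}. Their error bounds grow with the dimension of the registers and decay no faster than $1/\sqrt d$, which is the size of the effect that we study.

We combine their conditioning with an Efron--Stein decomposition~\cite{es}. The decomposition shows that only $q$ observables of a message matter, and that these have size $1/\sqrt d$. Measuring just these observables gains a second factor $1/\sqrt d$, whatever the dimension.

\subsection{Model of Computing}\label{ssec:model}

All nodes run the same algorithm, which may depend on $d$. Each node numbers its edges uniformly at random. The nodes start in a product state. In each round every node performs a local quantum operation and sends a quantum register along each edge. At the end it measures what it holds. Registers have finite but arbitrary dimension. The nodes are anonymous, but they can draw identifiers at random. Classical randomised algorithms are a special case.

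A one-round algorithm with $q$ outputs consists of a memory register $R$, a message register $M$, a state on $R\otimes M^{\otimes d}$, and operators $P_1,\dots,P_q\succeq0$ on this space that sum to the identity. Each node prepares the state, and exchanges its $i$th message register for the one that arrives along its $i$th edge. It then performs the measurement $(P_c)$ and outputs the result $c$.

\subsection{The Outputs on an Edge}

Fix a one-round algorithm. Let $\eta_i$ be the reduced state of the memory and the $i$th outgoing message. Let $\eta$ be the average of the $\eta_i$, and let $\omega$ and $\rho$ be its marginals on $R$ and $M$. After the round, a node holds the state $\Lambda=\omega\otimes\rho^{\otimes d}$.

For operators we use the semi-inner product $\tr(\Lambda X^\dagger Y)$ and its seminorm $\|\cdot\|$. To \emph{average out} a message register of $X$ is to form $\tr_M(\rho X)$; to average out the memory is to form $\tr_R(\omega X)$. Since $\Lambda$ is a product state, these maps are orthogonal projections. They preserve Hermitian operators.

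Let $F$ be a Hermitian operator on $R\otimes M^{\otimes d}$. Averaging out all messages gives an operator $A_F$ on $R$. Averaging out all messages but the $i$th gives an operator that we write as $A_F+B_{F,i}$. Finally, define
\[
  b_F=\frac1d\sum_{i=1}^d\tr_R(\omega B_{F,i}),
  \qquad
  T(F,F')=\tr\bigl(\eta\,(A_F\otimes b_{F'})\bigr),
\]
where $b_F$ is regarded as an operator on a single copy of $M$.

\begin{lemma}\label{lem:edge}
We have $\|b_F\|\le\|F\|/\sqrt d$. If $\{u,v\}$ is an edge of a $d$-regular triangle-free graph, the expectation of the product of $F$ at $u$ and $F'$ at $v$ is
\[
  \tr(\Lambda F)\tr(\Lambda F')+T(F,F')+T(F',F)+U,
  \qquad\text{where } |U|\le\frac{\|F\|\,\|F'\|}{d}.
\]
\end{lemma}
\begin{proof}
The $B_{F,i}$ are projections of $F$ onto mutually orthogonal subspaces. Hence
\begin{equation}\label{eq:bessel}
  \frac1d\sum_i\|B_{F,i}\|^2\le\frac{\|F\|^2}{d},
\end{equation}
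and the first claim follows by convexity.

Suppose that the edge has number $i$ at $u$ and number $j$ at $v$. As there are no triangles, the other $2d-2$ messages received by $u$ and $v$ come from distinct nodes. They are independent and in state $\rho$, so we can average them out. What remains is the expectation of
\[
  (A_F+B_{F,i})(A_{F'}+B_{F',j})
\]
in the state $\eta_i\otimes\eta_j$. The first factor acts on the memory of $u$ and the message sent by $v$, and the second factor acts on the other two registers.

Expand the product and average over $i$ and $j$. The term $A_FA_{F'}$ gives $\tr(\Lambda F)\tr(\Lambda F')$. The term $A_FB_{F',j}$ does not act on the message sent by $v$, so the memory of $v$ can be averaged out; this gives $T(F,F')$. In the same way $B_{F,i}A_{F'}$ gives $T(F',F)$.

Call the last term $U$. Averaged over $j$, the registers on which $B_{F,i}$ acts are in state $\omega\otimes\rho$, so the expectation of $B_{F,i}^2$ is $\|B_{F,i}\|^2$. The same holds for $B_{F',j}$, averaged over $i$. The bound on $U$ now follows from the Cauchy--Schwarz inequality and \eqref{eq:bessel}.
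\end{proof}

\subsection{Classical Simulation}

\begin{theorem}\label{thm:sim}
For every one-round quantum algorithm with $q$ outputs there is a one-round classical algorithm with the following property. On every edge of every $d$-regular triangle-free graph, the distributions of the pair of outputs under the two algorithms are within total variation distance $2q^{3/2}/d$.
\end{theorem}
\begin{proof}
Write $A_c=A_{P_c}$ and $b_c=b_{P_c}$. Since $P_c^2\preceq P_c$, we have $\sum_c\|P_c\|^2\le1$. Therefore
\begin{equation}\label{eq:sums}
  \sum_c\|P_c\|\le\sqrt q,\qquad \sum_c\|b_c\|\le\sqrt{q/d}.
\end{equation}

Consider the following experiment at a single node. Prepare the state, and put the $d$ messages in a uniformly random order. In step $\ell=1,\dots,d$, choose $c_\ell\in\{1,\dots,q\}$ uniformly at random, and measure the observable $b_{c_\ell}$ on the $\ell$th message. Call the outcome $o_\ell$. Let $x_\ell$ record the order and the first $\ell$ choices and outcomes, and let $\omega_{x_\ell}$ be the state of the memory given $x_\ell$.

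The numbers $m^c_\ell=\tr(\omega_{x_\ell}A_c)$ form a probability vector indexed by $c$, and this vector is a martingale in $\ell$. Its increments are orthogonal. Hence we can fix an $\ell$ such that
\begin{equation}\label{eq:step}
  \sum_c\E\bigl[(m^c_\ell-m^c_{\ell-1})^2\bigr]\le\frac1d.
\end{equation}
Put $x=x_{\ell-1}$, and let $\rho_x$ be the state of the $\ell$th message given $x$. Then $\E[\omega_x]=\omega$ and $\E[\rho_x]=\rho$.

In the classical algorithm, every node $v$ draws its own copy $x(v)$ of $x$ and sends it to its neighbours $u_1,\dots,u_d$. It then outputs $c$ with probability
\[
  \tr\bigl((\omega_{x(v)}\otimes\rho_{x(u_1)}\otimes\dots\otimes\rho_{x(u_d)})\,P_c\bigr).
\]
Its outputs have the same distribution as those of the quantum algorithm that prepares $\E[\omega_x\otimes\rho_x^{\otimes d}]$ and measures $(P_c)$. That algorithm has the same $\Lambda$, $A_c$, and $b_c$ as the original one. So Lemma~\ref{lem:edge} applies to it, with $T$ replaced by
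\[
  T'(P_c,P_e)=\E\bigl[\tr(\omega_xA_c)\tr(\rho_xb_e)\bigr]
  =\E\bigl[m^c_{\ell-1}\,o_\ell\bigm| c_\ell=e\bigr].
\]

The first $\ell-1$ measurements act on neither the memory nor the $\ell$th message. Hence
\[
  T(P_c,P_e)=\E\bigl[m^c_\ell\,o_\ell\bigm|c_\ell=e\bigr],
  \qquad
  \E\bigl[o_\ell^2\bigm|c_\ell=e\bigr]=\|b_e\|^2.
\]
The event $c_\ell=e$ has probability $1/q$. By the Cauchy--Schwarz inequality, \eqref{eq:sums}, and \eqref{eq:step},
\[
  \sum_{c,e}\bigl|T(P_c,P_e)-T'(P_c,P_e)\bigr|
  \le\sqrt q\,\sum_c\E\bigl[(m^c_\ell-m^c_{\ell-1})^2\bigr]^{1/2}\sum_e\|b_e\|
  \le\frac{q^{3/2}}d.
\]
For each of the two algorithms, the terms $|U|$ sum to at most $q/d$ over all pairs $(c,e)$. The $\ell_1$ distance between the two distributions is thus at most $2q^{3/2}/d+2q/d$, and the total variation distance is half of that.
\end{proof}

\subsection{Optimality of the Threshold Algorithm}

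It remains to optimise over classical algorithms. Below, $Z$ is a standard normal variable.

\begin{fact}[\cite{goldstein}]\label{fact:clt}
Let $Y_1,\dots,Y_d$ be independent and identically distributed, with mean $0$ and variance $a^2>0$. Put $W=(Y_1+\dots+Y_d)/\sqrt d$. Then $|\E g(W)-\E g(aZ)|\le\E|Y_1|^3/(a^2\sqrt d)$ for every $1$-Lipschitz function $g$.
\end{fact}

\begin{theorem}\label{thm:one}
On $d$-regular triangle-free graphs, every one-round quantum algorithm finds a cut of expected weight at most $1/2+C_1/\sqrt d+9/d$. The threshold algorithm with $\tau=\lceil(d+h\sqrt d)/2\rceil$ achieves $1/2+C_1/\sqrt d-O(1/d)$.
\end{theorem}
\begin{proof}
Pass to the classical algorithm of Theorem~\ref{thm:sim}. As $q=2$, the expected weight changes by less than $6/d$. Let $y_0,\dots,y_d$ be independent copies of $x$. Let $f\in[-1,1]$ be the expected output of a node that holds $y_0$ and receives $y_1,\dots,y_d$. Define
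\[
  m(y)=\E[f\mid y_0=y]-\E f,\qquad
  a^2=\E[m(y_0)^2],\qquad
  W=-\frac1{\sqrt d}\sum_{i=1}^dm(y_i).
\]
Let $F$ be the observable $P_{+1}-P_{-1}$. Then $\tr(\omega_yA_F)=m(y)+\E f$, and $\tr(\rho_yb_F)$ is the average over $i\ge1$ of $\E[f\mid y_i=y]-\E f$. It follows that $T'(F,F)=-\E[fW]/\sqrt d$. In Lemma~\ref{lem:edge} the first term is now a square, so an edge is cut with probability at most
\[
  \frac12+\frac{\E[fW]}{\sqrt d}+\frac1{2d}.
\]

It suffices to show that $\E[fW]\le C_1+2/\sqrt d$, and we may assume $a>0$. Let $\psi(z)=\E|Z+z|$. This function is even, and $\psi'(z)/z=(2\Phi(z)-1)/z$ decreases for $z>0$. Hence $\psi(z)$ is a concave function of $z^2$. Note that $\E[fm(y_0)]=a^2$, that $|m|\le2$, and that $W$ is independent of $y_0$. By Fact~\ref{fact:clt} and Jensen's inequality,
\begin{align*}
  \E[fW]&=\E\bigl[f\cdot(W+h\,m(y_0))\bigr]-ha^2
  \ \le\ \E\bigl|W+h\,m(y_0)\bigr|-ha^2\\
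  &\le a\,\E\psi\bigl(h\,m(y_0)/a\bigr)-ha^2+\frac2{\sqrt d}
  \ \le\ a\psi(h)-ha^2+\frac2{\sqrt d}
  \ \le\ \frac{\psi(h)^2}{4h}+\frac2{\sqrt d}.
\end{align*}
We have $\psi(h)=2\varphi(h)+h(2\Phi(h)-1)$, and the two summands are equal by the choice of $h$. Thus $\psi(h)^2/(4h)=C_1$.

For the second claim, let $X$ be binomial with parameters $d-1$ and $1/2$. By~\cite[Lemma~3]{hrss}, the threshold algorithm has expected weight
\[
  \tfrac12+\Pr[X=\tau-1]\cdot\Pr[d-\tau+1\le X\le\tau-1].
\]
By the de Moivre--Laplace theorem, the first probability is $2\varphi(h)/\sqrt d+O(1/d)$, and the second is $2\Phi(h)-1+O(1/\sqrt d)$.
\end{proof}

\section{Any Constant Number of Rounds}\label{sec:many}

For $t$ rounds we study the nearly maximum cuts directly. Algorithms enter only in the last step.

\subsection{Stability and Reconstruction in Prior Work}

In a ground state of a spin glass, few spins are nearly indifferent between their two values. Otherwise one could gain energy by rearranging these spins together. This physical argument appears in the work of Palmer and Pond~\cite{pp}; see M\"uller and Wyart~\cite{mw} for a survey. Lemma~\ref{lem:margin} below is a rigorous version for nearly maximum cuts, in which Shearer's theorem supplies the gain.

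If most nodes have a clear majority among their neighbours, their signs can be recovered from slightly corrupted signs of the neighbours. Repeating this recovers them from far away. Reconstruction from a distant boundary is a familiar signature of glassy states~\cite{mm}. We need it for every nearly maximum cut, with errors that may be placed adversarially.

\subsection{Random Regular Graphs}

Fix $t\ge1$ and a sufficiently large absolute constant $K$. Put
\[
  R=2t+1,\qquad L=Kt\ln(2t),\qquad \eps_t=e^{-2L}=(2t)^{-2Kt},
\]
and fix a degree $d\ge\eps_t^{-3}=e^{6L}$. In this section $c$ and $C$ denote positive absolute constants that do not depend on $K$ and may change from line to line. By the choice of $K$, we may assume that $L$ is larger than any such constant.

Let $G$ be a uniformly random $d$-regular graph of girth at least $2R$ on $n$ nodes, where $n\to\infty$. The configuration model produces a simple graph of this girth with probability bounded away from zero~\cite{wormald}. Hence events of probability $1-o(1)$ in that model, or in a random $d$-regular graph, also have probability $1-o(1)$ for $G$.

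All sizes are normalised by $n$. Thus $|X|$ is the fraction of nodes that lie in $X$, and
\[
  \ip xy=\frac1n\sum_vx_vy_v,\qquad \|x\|_1=\frac1n\sum_v|x_v|,\qquad \bar x=\frac1n\sum_vx_v.
\]
We write $\deg_X(v)$ for the number of neighbours of $v$ in $X$. Define
\[
  (Jx)_v=-\frac1{\sqrt d}\sum_{u\sim v}x_u,\qquad
  (J_0x)_v=(Jx)_v+\sqrt d\,\bar x,\qquad
  H(x)=\tfrac12\ip x{Jx}.
\]
A cut has weight $w(\sigma)=1/2+H(\sigma)/\sqrt d$. Let $H^*$ be the largest value of $H$ on a cut. We call $\sigma$ \emph{nearly maximum} if $H(\sigma)\ge H^*-\eps_t$, that is, if $w(\sigma)\ge\opt(G)-\eps_t/\sqrt d$.

\begin{lemma}\label{lem:disc}
With probability $1-o(1)$, the following holds for all $0<a\le b\le1$ and all $x,y\in[-1,1]^V$ with $\|x\|_1\le a$ and $\|y\|_1\le b$:
\[
  |\ip y{J_0x}|\le C\Bigl(b\sqrt{a\ln(e/b)}+\frac1{\sqrt d}\Bigr).
\]
\end{lemma}
\begin{proof}
This is a standard first-moment calculation, which we give in Appendix~\ref{app:disc}.
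\end{proof}

From now on $G$ has this property and $n$ is large. The case $a=b=1$ has two consequences. First, $\|J_0\one_X\|_1\le C$ for every set $X$. By Markov's inequality, for every $\delta>0$,
\begin{equation}\label{eq:deg}
  \Bigl|\Bigl\{v:\ \bigl|\deg_X(v)/d-|X|\bigr|>\delta\Bigr\}\Bigr|\le\frac{C}{\delta\sqrt d}.
\end{equation}
Second, $2H(\sigma)=\ip\sigma{J_0\sigma}-\sqrt d\,\bar\sigma^2\le C-\sqrt d\,\bar\sigma^2$. As $H^*\ge0$, every nearly maximum cut satisfies
\begin{equation}\label{eq:bal}
  |\bar\sigma|\le1/10.
\end{equation}

\subsection{Few Nodes Are Nearly Tied}

\begin{fact}[\cite{shearer}]\label{fact:shearer}
A triangle-free graph with $m$ edges has a cut that contains at least $m/2+\frac1{8\sqrt2}\sum_v\sqrt{\deg(v)}$ edges.
\end{fact}

\begin{lemma}\label{lem:margin}
Let $\sigma$ be nearly maximum, and let $e^{-L}\le s\le1/10$. There are a number $\theta\in[-\sqrt d,\sqrt d]$ and a set $S$ with $|S|\le2s$ such that
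\[
  \sigma_v\bigl((J\sigma)_v-\theta\bigr)\ge c\sqrt{s/L}\qquad\text{for all } v\notin S.
\]
\end{lemma}
\begin{proof}
Among the nodes with $\sigma_v=+1$, take the $\lfloor sn\rfloor$ with the smallest values of $(J\sigma)_v$, and let $\theta_+$ be the largest value taken. Among the nodes with $\sigma_v=-1$, take the $\lfloor sn\rfloor$ with the largest values, and let $\theta_-$ be the smallest value taken. This is possible by \eqref{eq:bal}. Let $S$ be the set of all nodes taken, so that $s\le|S|\le2s$. Put
\[
  \theta=\frac{\theta_++\theta_-}2,\qquad \gamma=\frac{\theta_+-\theta_-}2.
\]
Then $\sigma_v((J\sigma)_v-\theta)$ is at least $\gamma$ outside $S$ and at most $\gamma$ in $S$. We have to bound $\gamma$ from below.

Write $\sigma_S$ for the vector that equals $\sigma$ on $S$ and $0$ elsewhere. It has mean zero, so $J\sigma_S=J_0\sigma_S$. Using Lemma~\ref{lem:disc} and $1/\sqrt d\le s^{3/2}$ for the second bound, we get
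\begin{equation}\label{eq:costs}
  \ip{\sigma_S}{J\sigma}\le\gamma|S|,\qquad |H(\sigma_S)|\le Cs^{3/2}\sqrt L.
\end{equation}

Let $p=c_0/L$, where $c_0$ is a small absolute constant. Form $S'$ by keeping each node of $S$ independently with probability $p$. Let $y$ be a maximum cut of the graph induced by $S'$, extended by zeros. By \eqref{eq:deg}, the nodes with $\deg_S(v)<sd/2$ form a fraction at most $C/(s\sqrt d)\le s/2$ of all nodes. So at least $sn/2$ nodes of $S$ have $\deg_S(v)\ge sd/2$. Since $psd$ is large, each of them satisfies $\E\sqrt{\deg_{S'}(v)}\ge c\sqrt{psd}$. Fact~\ref{fact:shearer} now gives
\[
  \E H(y)\ge\frac{c}{n\sqrt d}\,\E\sum_{v\in S'}\sqrt{\deg_{S'}(v)}\ge c(ps)^{3/2}.
\]

Both $\sigma-\sigma_{S'}+y$ and $\sigma-\sigma_{S'}-y$ are cuts. Averaging their values, we obtain
\[
  H^*\ge H(\sigma-\sigma_{S'})+H(y)
  =H(\sigma)-\ip{\sigma_{S'}}{J\sigma}+H(\sigma_{S'})+H(y).
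\]
As $J$ has zero diagonal, $\E H(\sigma_{S'})=p^2H(\sigma_S)$. Taking expectations and using \eqref{eq:costs},
\[
  p\gamma|S|\ge c(ps)^{3/2}-Cp^2s^{3/2}\sqrt L-\eps_t.
\]
The second term equals $C\sqrt{c_0}\,(ps)^{3/2}$, so it is at most half of the first if $c_0$ is small. The third term is at most a quarter of the first, because $(ps)^{3/2}\ge(c_0/L)^{3/2}e^{-3L/2}$ and $L$ is large. As $|S|\le2s$, we conclude that $\gamma\ge c\sqrt{ps}$.
\end{proof}

\subsection{Recovering a Cut from Far Away}

For $r=0,\dots,R$, let
\[
  s_r=e^{-L}L^{5r},\qquad \delta_r=\sqrt{s_r}/L.
\]
If $K$ is large, then $s_R\le1/10$ for every $t\ge1$. Given \emph{offsets} $\theta=(\theta_1,\dots,\theta_R)$, let $\chi_r(z)$ be the point of $[-1,1]$ closest to $(z-\theta_r)/\delta_r$.

We pass soft majority votes along non-backtracking walks. Given a cut $\sigma$, start from $x^0_v=x^0_{v\to w}=\sigma_v$. For $r\ge1$ and adjacent nodes $v,w$, put
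\begin{equation}\label{eq:iter}
  z^r_v=-\frac1{\sqrt d}\sum_{u\sim v}x^{r-1}_{u\to v},\qquad
  x^r_v=\chi_r(z^r_v),\qquad
  x^r_{v\to w}=\chi_r\Bigl(z^r_v+\frac{x^{r-1}_{w\to v}}{\sqrt d}\Bigr).
\end{equation}
The message $x^r_{v\to w}$ omits the contribution of $w$. Since the girth is at least $2R$, for fixed offsets \emph{the value $x^R_v$ depends only on the signs of the nodes at distance exactly $R$ from $v$}.

\begin{theorem}\label{thm:recover}
Let $d\ge\eps_t^{-3}$, and let $G$ be a sufficiently large $d$-regular graph of girth at least $2R$ with the property in Lemma~\ref{lem:disc}. For every nearly maximum cut $\sigma$ there are offsets $\theta\in[-2\sqrt d,2\sqrt d]^R$ such that $x^R_v=\sigma_v$ for at least $9/10$ of the nodes.
\end{theorem}
\begin{proof}
We choose the offsets one at a time, together with sets $B_r$ such that $|B_r|\le s_r$ and
\begin{equation}\label{eq:ind}
  x^r_v=x^r_{v\to w}=\sigma_v\qquad\text{for all } v\notin B_r\text{ and } w\sim v.
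\end{equation}
We start with $B_0=\emptyset$. Suppose that this has been done for some $r<R$, and put $s=s_{r+1}/4\ge s_r$. The error $g=x^r-\sigma$ is supported on $B_r$ and has entries in $[-2,2]$. We can write
\begin{equation}\label{eq:split}
  z^{r+1}_v=(J\sigma)_v-\sqrt d\,\bar g+(J_0g)_v+\zeta_v,
  \qquad
  \zeta_v=\frac1{\sqrt d}\sum_{u\sim v}\bigl(x^r_u-x^r_{u\to v}\bigr).
\end{equation}
We show that the last two terms are small at most nodes.

Only nodes $u\in B_r$ contribute to $\zeta_v$, and each has $|x^r_u-x^r_{u\to v}|\le1/(\delta_r\sqrt d)$. Let $X_1$ be the set of nodes with $\deg_{B_r}(v)>2s_rd$. By \eqref{eq:deg} we have $|X_1|\le C/(s_r\sqrt d)\le s$. Outside $X_1$,
\[
  |\zeta_v|\le2s_r/\delta_r=2L\sqrt{s_r}.
\]

Let $X_2$ be the set of nodes with $|(J_0g)_v|>L\sqrt{s_r}$, and suppose that $|X_2|>s$. Let $y_v$ be $s/|X_2|$ times the sign of $(J_0g)_v$ on $X_2$, and $0$ elsewhere. Then $\|y\|_1=s$. Lemma~\ref{lem:disc}, applied to $g/2$ and $y$, gives
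\[
  sL\sqrt{s_r}<\ip y{J_0g}\le C\Bigl(s\sqrt{s_rL}+\frac1{\sqrt d}\Bigr).
\]
This is impossible, since $1/\sqrt d\le s\sqrt{s_r}$ and $L$ is large. Hence $|X_2|\le s$.

Now apply Lemma~\ref{lem:margin} with this $s$, to obtain a set $S$ and a number $\theta'$. Put
\[
  \theta_{r+1}=\theta'-\sqrt d\,\bar g,\qquad B_{r+1}=S\cup X_1\cup X_2.
\]
Then $|\theta_{r+1}|\le2\sqrt d$ and $|B_{r+1}|\le4s=s_{r+1}$. For $v\notin B_{r+1}$, equation \eqref{eq:split} gives
\[
  \sigma_v\bigl(z^{r+1}_v-\theta_{r+1}\bigr)
  \ge c\sqrt{s/L}-3L\sqrt{s_r}
  =\sqrt{s_{r+1}}\,\Bigl(\frac c{2\sqrt L}-\frac3{L^{3/2}}\Bigr)
  \ge2\delta_{r+1}.
\]
Omitting one neighbour changes $z^{r+1}_v$ by at most $1/\sqrt d\le\delta_{r+1}$. This proves \eqref{eq:ind} for $r+1$. The theorem is the case $r=R$.
\end{proof}

\subsection{Consequences for Local Algorithms}

Following~\cite{bm}, we call a random cut \emph{$t$-local} if its restrictions to any two sets at distance more than $2t$ are independent. We call it \emph{homogeneous} if $\E\sigma_v$ is the same for all nodes $v$. Some such condition is needed, since a fixed maximum cut is trivially $t$-local.

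\begin{theorem}\label{thm:gap}
Let $t\ge1$ and $d\ge\eps_t^{-3}$, where $\eps_t=(2t)^{-2Kt}$. Let $G$ be a uniformly random $d$-regular graph of girth at least $4t+2$ on $n\to\infty$ nodes. With probability $1-o(1)$ over $G$, every homogeneous $t$-local random cut $\sigma$ of $G$ satisfies
\[
  \Pr\bigl[w(\sigma)\ge\opt(G)-\eps_t/\sqrt d\,\bigr]=O(1/n).
\]
The implied constant depends only on $d$ and $t$.
\end{theorem}
\begin{proof}
Assume that $G$ has the property in Lemma~\ref{lem:disc}. Let $\mu=\E\sigma_v$. For offsets $\theta$, define
\[
  Q_\theta=\frac1n\sum_v(\sigma_v-\mu)\,x^R_v .
\]
Fix $\theta$. As $R>2t$, the two factors in each term are independent, so each term has mean zero. Terms of nodes at distance more than $2R+2t$ are independent of each other. Hence $\E[Q_\theta^2]=O(1/n)$. In the same way, $\E[(\bar\sigma-\mu)^2]=O(1/n)$.

By \eqref{eq:iter}, $Q_\theta$ is Lipschitz in $\theta$, with a constant that depends only on $d$ and $t$. Apply Chebyshev's inequality at the points of a sufficiently fine finite grid. With probability $1-O(1/n)$ we obtain
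\[
  |\bar\sigma-\mu|\le\frac1{10}
  \qquad\text{and}\qquad
  |Q_\theta|\le\frac12\quad\text{for all }\theta\in[-2\sqrt d,2\sqrt d]^R .
\]
On this event $\sigma$ is not nearly maximum. If it were, \eqref{eq:bal} would give $|\mu|\le1/5$, and the offsets of Theorem~\ref{thm:recover} would give $Q_\theta\ge\ip\sigma{x^R}-|\mu|\ge4/5-1/5>1/2$.
\end{proof}

\begin{corollary}\label{cor:gap}
Fix $t\ge1$. On $d$-regular graphs of girth at least $2t+2$, every $t$-round quantum algorithm, and the QAOA of depth $t$ with any angles, finds a cut of expected weight at most
\[
  \frac12+\frac{P_*-\eps_t+o_d(1)}{\sqrt d}.
\]
The term $o_d(1)$ does not depend on the algorithm. In particular, reaching the constant $P_*-\eps$ as $d\to\infty$ takes $\Omega\bigl(\log(1/\eps)/\log\log(1/\eps)\bigr)$ rounds.
\end{corollary}
\begin{proof}
The output of a node is an observable on the initial registers within distance $t$, and these are in a product state. Hence the output is $t$-local. It is homogeneous because all nodes see the same tree. Its expected weight is the same on all graphs of girth at least $2t+2$, so we may compute it on the graph of Theorem~\ref{thm:gap}. Let $n\to\infty$ and apply \eqref{eq:dms}. The last claim follows from $\eps\ge(2t)^{-2Kt}$.
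\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that no constant number of quantum rounds attains the Parisi constant, and that for a single round the best constant is that of the threshold algorithm. The arguments apply somewhat more widely.
\begin{enumerate}
  \item Theorem~\ref{thm:sim} covers every objective that averages a function of the two labels over the edges, such as Max-$q$-Cut. If the function takes values in $[0,1]$, one quantum round gains at most $2q^{3/2}/d$ over one classical round on $d$-regular triangle-free graphs.
  \item Shared classical randomness affects neither Theorem~\ref{thm:one} nor Corollary~\ref{cor:gap}, since we can condition on it. If neighbours share EPR pairs in advance, Corollary~\ref{cor:gap} holds with $t+1$ in place of $t$, since the pairs can be distributed in one round.
\end{enumerate}

We have not determined the best quantum constant for any $t\ge2$, and we do not know whether it exceeds the classical one. Our gap $(2t)^{-O(t)}$ is also probably far from the truth: numerical work on particular algorithms finds gaps of roughly $1/t$~\cite{sels}. A polynomial gap for all quantum algorithms remains open.

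\appendix

\section{Proof of Lemma~\ref{lem:disc}}\label{app:disc}

We first treat indicator vectors. Given sets $X,Y\subseteq V$, label each node by its membership in $X$ and in $Y$. Let $\pi$ be the distribution of the label of a random node, and let $\nu$ be the distribution of the pair of labels on a random directed edge. Write $\Ent$ for entropy and $D$ for the relative entropy of $\nu$ with respect to $\pi\otimes\pi$.

In the configuration model, the expected number of labellings with given $\pi$ and $\nu$ is at most
\[
  n^{O(1)}\exp\Bigl(n\bigl(\tfrac d2\Ent(\nu)-(d-1)\Ent(\pi)\bigr)\Bigr)
  =n^{O(1)}\exp\Bigl(n\bigl(\Ent(\pi)-\tfrac d2D\bigr)\Bigr).
\]
This is the counting formula behind the edge--vertex entropy inequality; see, for example,~\cite{bs}. There are only $n^{O(1)}$ choices of $\pi$ and $\nu$. So with probability $1-o(1)$, all pairs $X,Y$ satisfy
\[
  D\le\frac2d\Bigl(\Ent(\pi)+\frac1d\Bigr).
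\]

Suppose that $|X|\le a$ and $|Y|\le b$, where $a\le b\le1$. Then $\Ent(\pi)\le2b\ln(e/b)$. Let $p$ be the probability that a random directed edge goes from $X$ to $Y$, and let $p_0=|X|\,|Y|\le ab$. Relative entropy is at least the squared Hellinger distance, so $(\sqrt p-\sqrt{p_0})^2\le D$. Therefore
\[
  |\ip{\one_Y}{J_0\one_X}|=\sqrt d\,|p-p_0|
  \le\sqrt d\,\bigl(2\sqrt{abD}+D\bigr)
  \le C\Bigl(b\sqrt{a\ln(e/b)}+\frac1{\sqrt d}\Bigr).
\]

Now let $x,y\in[-1,1]^V$ satisfy $\|x\|_1\le a$ and $\|y\|_1\le b$. The positive and negative parts of $x$ are convex combinations of indicators of sets with at most $\lceil an\rceil$ nodes. The same holds for $y$, with $\lceil bn\rceil$ nodes. The claim follows by bilinearity, with four times the constant. Rounding up changes the bound by $o(1)$, uniformly in $a$ and $b$, and for large $n$ this is absorbed by the term $1/\sqrt d$. \qed

\end{document}
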